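\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,appendix}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\ww}{\mathsf{w}}
\newcommand{\bb}{\bar\beta}
\newcommand{\vn}[1]{\|#1\|_{\mathsf{v}}}
\allowdisplaybreaks

\title{Risk-Sensitive Reinforcement Learning with a Varying Risk Parameter: The $e^{|\beta|H^2}$ Barrier and Exact Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning under exponential utility when the risk parameter $\beta$ may change within an episode. For every schedule of parameters and every number of episodes $K$, we determine the minimax regret up to one polynomial factor per constant piece of the schedule. The answer is given by an explicit linear program, and one optimistic algorithm attains it. The first regret bounds for exponential utility had a factor $e^{\Theta(|\beta|H^2)}$, where $H$ is the episode length, and later work removed this factor for constant $\beta$. We show that it is unavoidable for $\sqrt K$ regret exactly when the parameter is allowed to vary by more than a factor of two, and we find the constant in the exponent. We also determine the best power of $K$ that is compatible with a polynomial dependence on $H$. It is $\max\{\frac12,1-e^{-\beta B/2}\}$ when returns are at most $B$ and the parameter ranges over $[-\beta,\beta]$. It is $\max\{\frac12,1-e^{-\beta B}\}$ for the classical constant-$\beta$ objective when optimal values are at most $B$. Thus exponential utility can change the rate of learning as well as its constant factor.
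\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning (RL), an agent acts in an unknown Markov decision process (MDP) and ranks random outcomes by more than their mean. The best understood criterion is exponential utility with risk parameter $\beta$ \cite{HM}. For this criterion, Fei, Yang, Chen, Wang and Xie \cite{Fei20} proved the first $\tilde O(\sqrt K)$ regret bounds over $K$ episodes of length $H$. Their upper bounds contain the factor $e^{3|\beta|H^2}$ and their lower bound contains $e^{|\beta|H/2}$. They interpreted these factors as a tradeoff between risk sensitivity and sample efficiency. The $H^2$ in the exponent was soon reduced to $H$, using the fact that $e^{\beta V}$ obeys a linear recursion \cite{Fei21}.

That fact requires the same $\beta$ at every step. In this paper we consider the objective given informally by
\begin{equation}\label{eq:informal}
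V_h=r_h+\frac1{\beta_h}\log\E\, e^{\beta_hV_{h+1}},
\end{equation}
where $\beta_h$ may depend on the step, the state and the action. This is a recursive utility in the sense of \cite{KP}, and there are several reasons to let $\beta_h$ vary. For $\beta_h<0$, a step of \eqref{eq:informal} is a game against an adversary who distorts the transition and pays $1/|\beta_h|$ per unit of relative entropy \cite{Oso}. A constant parameter therefore says that all parts of the model are trusted equally. Models with two sources of uncertainty per period use two different parameters \cite{HS}. Human subjects can be risk-averse in some situations and risk-seeking in others \cite{Shen}.

The difficulty is that an agent visits a state according to its probability, but cares about it according to its influence on $V_1$. For constant $\beta$, the ratio of influence to probability telescopes along a trajectory and is at most $e^{|\beta|H}$. For varying $\beta$, it can gain a factor of this size at every step. A risk-seeking step may be dominated by a rare good outcome, whose value is dominated by a rare bad outcome at the next, risk-averse, step, and so on. We show that the moments of this ratio control the regret, and we compute the resulting rates.

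\paragraph{Our contributions.}
\begin{itemize}
\item We identify the minimax regret of a schedule $(\beta_h)$ as
\[
\min_{0\le\eta\le1/2}e^{\Lambda(\eta)}K^{1-\eta},
\]
up to one polynomial factor per constant piece (Theorems \ref{thm:upper} and \ref{thm:lower}). Here $\Lambda(\eta)$ is the least weighted variation of a sequence lying between $\eta\beta_h$ and $\beta_h$.
\item We find a sharp threshold. If the parameters share a sign and lie within a factor of two, then $\sqrt K$ regret costs $e^{O(|\beta|H)}$. Every wider range costs $e^{\Theta(H^2)}$. For the range $[-\beta,\beta]$ the cost is $e^{(1+o(1))\beta H^2/4}$ (Corollary \ref{cor:band}).
\item When returns or values are bounded independently of $H$, we give the exact optimal power of $K$ among bounds that are polynomial in $H$ (Theorems \ref{thm:ret} and \ref{thm:val}). This power takes every value in $[1/2,1)$, even for constant $\beta$.
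\end{itemize}

\paragraph{Related work.}
For constant $\beta$, the regret bounds of \cite{Fei21,LL1} have the factor $e^{|\beta|H}$. Matching exponential factors are known for best-policy identification \cite{EV} and for discounted MDPs with a generative model \cite{BMT}. Liang and Luo \cite{LL2} allow the risk measure to change with the step. For \eqref{eq:informal}, their upper bound has the factor $\exp(\sum_h|\beta_h|(H-h))$, a product of one-step Lipschitz constants, which their lower bound does not match. Similar products occur for iterated CVaR \cite{Du} and recursive optimized certainty equivalents \cite{Xu}. We know of no earlier lower bound for \eqref{eq:informal} that is exponential in $H^2$, or whose power of $K$ depends on $\beta$.

Several of our tools come from earlier work. Linearizing a risk-sensitive recursion by a change of measure is used in \cite{Du,Xu}. Optimism over confidence sets of kernels is from \cite{JOA,FCG}, and the use of Hellinger distance follows \cite{FKQR}. Our moment bounds are reverse H\"older inequalities for martingales \cite{Kaz}, and two of them are proved by the Bellman function method (see \cite{Vas}). The critical moment behind Theorem \ref{thm:val} is the one known for $A_1$ weights \cite{BSW}.

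\paragraph{Notations.}
We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For distributions on a finite set, $\hel(\nu,\nu')=\sum_s(\sqrt{\nu(s)}-\sqrt{\nu'(s)})^2\in[0,2]$ is the squared Hellinger distance. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$.

\section{Problem setup}

\subsection{Episodic MDPs and risk parameters}

An episodic MDP has $S$ states, $A$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known and the kernels $P=(P_h(\cdot\mid s,a))$ are unknown. The agent has known risk parameters $\beta_h(s,a)\in\R$, and $\bb$ is their largest absolute value. We call the parameters a \emph{schedule} if they depend only on $h$. Define
\[
\rho_b(X)=\frac1b\log\E e^{bX}\quad(b\ne0),\qquad \rho_0(X)=\E X.
\]
The map $\rho_b$ is monotone and commutes with adding a constant.

\subsection{Bellman equations and regret}

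The value of a deterministic Markov policy $\pi$ is defined by $V^\pi_{H+1}=0$ and
\[
Q_h^\pi(s,a)=r_h(s,a)+\rho_{\beta_h(s,a)}\big(V^\pi_{h+1}(s')\big),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),
\]
where $s'\sim P_h(\cdot\mid s,a)$. Maximizing over the action at each step gives the optimal value $V_h^*$. All values at step $h$ lie in $[0,H-h+1]$, and $\beta_H$ plays no role. A constant parameter gives the objective of \cite{Fei20}.

Before episode $k$ the agent selects a policy $\pi^k$, possibly at random, from past observations. Its regret is
\[
\reg(K)=\sum_{k=1}^K\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big].
\]
We set $T=KH$ and $\iota=4\log(2SAT)$. Given the rewards and risk parameters, we consider three compact classes of kernels:
\begin{itemize}
\item $\cM^{\rm all}$ contains all kernels, as in \cite{Fei20};
\item $\cM^{\rm ret}_B$ contains those for which every policy has total reward at most $B$ almost surely, the normalization of \cite{JA};
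\item $\cM^{\rm val}_B$ contains those for which $V_h^*(s)\le B$ for all $h$ and $s$.
\end{itemize}

\section{Algorithm}

All our upper bounds are attained by Algorithm \ref{alg}. Let $N_h^k(s,a)$ be the number of visits to $(s,a)$ at step $h$ before episode $k$, and let $\hat P_h^k(\cdot\mid s,a)$ be the empirical law of the next state.

\begin{algorithm}[h]
\caption{Optimistic planning over Hellinger balls}\label{alg}
\begin{algorithmic}[1]
\Require number of episodes $K$ and a class $\cM$ containing the true kernel
\For{$k=1,\dots,K$}
\State Let $\mathcal C_k$ be the set of $P'\in\cM$ such that, whenever $N_h^k(s,a)\ge1$,
\Statex \qquad\qquad $\hel\big(\hat P^k_h(\cdot\mid s,a),P'_h(\cdot\mid s,a)\big)\le S\iota/N_h^k(s,a)$
\State Choose $P^k\in\mathcal C_k$ and $\pi^k$ to maximize the value of $\pi^k$ at $s_1$ under $P^k$
\State Execute $\pi^k$ (any policy if $\mathcal C_k$ is empty) and update the counts
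\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Mechanism of Algorithm \ref{alg}.}
For $\cM^{\rm all}$ the constraints separate over $(h,s,a)$, so Line 3 is a backward induction. Each backup optimizes a linear function over a convex set, because $\rho_b$ is a monotone function of an expectation. For the other two classes we make no claim about computation. The confidence radii do not involve the risk parameters or the exponent $\eta$ below. The algorithm therefore satisfies the bounds for all $\eta$ at once.

\section{Main results}

\subsection{Regret upper bound}

For $\theta\in\R^{H-1}$, set $\theta_0=0$ and define the weighted variation
\[
\vn\theta=\frac12\sum_{h=1}^{H-1}\Big(|\theta_h|+(H-h)\,|\theta_h-\theta_{h-1}|\Big).
\]
For a schedule, let
\begin{equation}\label{eq:Phi}
\Lambda(\eta)=\min_{\lambda\in[\eta,1]^{H-1}}\vn{(\lambda_h\beta_h)_{h<H}},\qquad
\Phi(K)=\min_{0\le\eta\le1/2}e^{\Lambda(\eta)}K^{1-\eta}.
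\end{equation}
Thus $\log\Phi(K)$ is the value of a linear program of size $O(H)$. For general risk parameters, we minimize over functions $\lambda_h(s,a)\in[\eta,1]$, and replace the norm by its maximum over all sequences $(s_h,a_h)_{h<H}$.

\begin{thm}\label{thm:upper}
For all risk parameters, all MDPs and all $K$, Algorithm \ref{alg} with $\cM=\cM^{\rm all}$ satisfies
\[
\E[\reg(K)]\lesssim H^3S\sqrt A\,\iota^2\cdot\Phi(K).
\]
\end{thm}

The proof is in Appendix \ref{app:upper}. We have not optimized the polynomial factor. For constant $\beta$ we have $\Lambda(\eta)=\eta|\beta|(H-1)$, so $\Phi(K)=\min\{K,e^{|\beta|(H-1)/2}\sqrt K\}$. This agrees with the exponential factor in the lower bound of \cite{Fei20}, and only the endpoints of the range of $\eta$ matter.

Intermediate values of $\eta$ matter once the parameter varies. Suppose that all parameters share a sign and have absolute value in $[\beta,\kappa\beta]$. Taking $\lambda_h=\beta/|\beta_h|$ gives
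\begin{equation}\label{eq:kappa}
\Phi(K)\le e^{\beta H}K^{\max\{1/2,\;1-1/\kappa\}}.
\end{equation}

\subsection{Regret lower bound}

For $\epsilon\in[0,1]$, say that a schedule has \emph{$n$ pieces at tolerance $\epsilon$} if $\{1,\dots,H-1\}$ splits into $n$ intervals on each of which $|\beta_h-\beta_i|\le\epsilon|\beta_h|$, where $i$ is the first step of the interval. At tolerance zero the pieces are constant.

\begin{thm}\label{thm:lower}
Let $S\ge4$ and $A\ge2$, and let the schedule have $n$ pieces at tolerance $\epsilon$. For every $K$ and every algorithm, there is an MDP on which
\[
\E[\reg(K)]\gtrsim(8+4\bb H)^{-(n+1)}\,e^{-2\epsilon\vn\beta}\cdot\Phi(K).
\]
\end{thm}

The proof is in Appendix \ref{app:lower}. For a bounded number of constant pieces, Theorems \ref{thm:upper} and \ref{thm:lower} match up to polynomial factors for every $K$. For a monotone schedule between two fixed constants of the same sign, we may take $n=O(1/\epsilon)$. The loss is then $e^{O(\sqrt{H\log H})}$, while $\Lambda(1/2)$ has order $H$. For any schedule with fixed $\bb$ the loss is at most $e^{O(H\log H)}$, which suffices to identify all terms of order $H^2$.

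\begin{cor}\label{cor:band}
Fix $b_1<b_2$, $\eta\in(0,1/2]$, $S\ge4$ and $A\ge2$. Let $F_\eta(H)$ be the infimum of those $F$ such that, for every $K$, some algorithm has expected regret at most $F\iota^2K^{1-\eta}$ on all instances with risk parameters in $[b_1,b_2]$. Then
\[
\log F_\eta(H)=\frac{g}{4}H^2+O(H\log H),\qquad g=\big(\min\{b_2,\eta b_2\}-\max\{b_1,\eta b_1\}\big)_+.
\]
\end{cor}

\begin{proof}
Put $\alpha=\max\{b_1,\eta b_1\}$. Both endpoints of the segment between $\eta b$ and $b$ increase with $b$, so this segment meets $[\alpha,\alpha+g]$ for every $b\in[b_1,b_2]$. Choosing $\lambda_h\beta_h$ in the intersection gives $\Lambda(\eta)\le gH^2/4+\bb H$. Theorem \ref{thm:upper} then gives the upper bound.

For the lower bound, let the schedule alternate between $b_1$ and $b_2$. Consecutive terms $\lambda_h\beta_h$ differ by at least $g$, so $\Lambda(\eta)\ge g(H-1)(H-2)/4$. The function $\Lambda$ is convex and nondecreasing. It is $\bb H^2$-Lipschitz because $\vn\theta\le H^2\max_h|\theta_h|$. Let $L\in[0,\bb H^2]$ be a subgradient at $\eta$, and take $K=\lceil e^L\rceil$. Then
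\[
\Phi(K)\ge\Phi(e^L)=e^{\Lambda(\eta)+(1-\eta)L}\ge\tfrac12e^{\Lambda(\eta)}K^{1-\eta},
\]
and $\iota=O(H^2)$. Now apply Theorem \ref{thm:lower} with $\epsilon=0$ and $n=H-1$.
\end{proof}

For $\sqrt K$ regret and $\beta>0$, we obtain the following costs. The first row follows from \eqref{eq:kappa}, and changing the sign of a range does not change its cost.
\begin{center}
\begin{tabular}{ll}
\hline
Range of the risk parameter & $\log F_{1/2}(H)$\\
\hline
$[\beta,\kappa\beta]$, $\kappa\le2$ & $O(H)$\\
$[\beta,\kappa\beta]$, $\kappa>2$ & $(1+o(1))(\kappa-2)\beta H^2/8$\\
$[0,\beta]$ & $(1+o(1))\beta H^2/8$\\
$[-\beta,\beta]$ & $(1+o(1))\beta H^2/4$\\
\hline
\end{tabular}
\end{center}
For $\kappa>2$, Corollary \ref{cor:band} also shows that any improvement of the power of $K$ in \eqref{eq:kappa} costs $e^{\Omega(H^2)}$. When both signs occur, even moderate accuracy takes $e^{\Omega(H^2)}$ episodes.

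\begin{cor}\label{cor:alt}
Fix $\beta>0$ and let $\beta_h=(-1)^h\beta$. For $K\le\exp(\beta H^2/2-O(H\log H))$, every algorithm has $\E[\reg(K)]\gtrsim K/(1+\beta H)$ on some MDP with four states and two actions.
\end{cor}

The proof is in Appendix \ref{app:lower}, and the constant $1/2$ is optimal by Corollary \ref{cor:band}. This cost is due to exploration. A backup is $1$-Lipschitz in the values for the supremum norm, and $He^{\bb H}$-Lipschitz in the kernel for the $\ell_1$ norm. With a generative model, plug-in planning therefore reaches accuracy $\varepsilon$ from $\mathrm{poly}(S,A,H)e^{2\bb H}/\varepsilon^2$ samples, for any risk parameters.

\subsection{Regret polynomial in the horizon}

We now bound the scale of the problem by a fixed $B>0$. For a family of instances of all sizes, define its \emph{regret exponent} as the infimum of those $\alpha$ for which some algorithm and some polynomial satisfy
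\[
\E[\reg(K)]\le\mathrm{poly}(S,A,H)\,K^\alpha
\]
for all instances in the family and all $K$. The polynomial may depend on $\alpha$ and on the family. Let
\[
\sigma(b,v)=\frac{b}{e^{bv}-1},\qquad\sigma(0,v)=\frac1v.
\]
This function is positive and decreasing in $v>0$, and $\sigma(-b,v)=\sigma(b,v)+b$.

\begin{thm}\label{thm:ret}
Fix $b_1\le b_2$ and $B>0$. The instances in $\cM_B^{\rm ret}$ with risk parameters in $[b_1,b_2]$ have regret exponent
\[
\max\Big\{\frac12,\ \frac{b_2-b_1}{b_2-b_1+\mu}\Big\},\qquad
\mu=\min_{0<v<B}\big\{\sigma(b_2,v)+\sigma(-b_1,B-v)\big\}.
\]
For $[b_1,b_2]=[-\beta,\beta]$ this equals $\max\{1/2,\,1-e^{-\beta B/2}\}$.
\end{thm}

The proof is in Appendix \ref{app:ret}. For the symmetric range, the exponent leaves $1/2$ at $\beta B=\log4$. Beyond this point, the number of episodes needed for average regret $\varepsilon$ is a power of $1/\varepsilon$ of degree $e^{\beta B/2}$, for bounds polynomial in $S$, $A$ and $H$. The exponential that multiplies the regret for constant $\beta$ now appears in the degree.

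A similar effect occurs for the objective of \cite{Fei20} itself.

\begin{thm}\label{thm:val}
Fix $\beta\in\R$ and $B>0$. The instances in $\cM_B^{\rm val}$ with constant risk parameter $\beta$ have regret exponent $\max\{1/2,\,1-e^{-\beta B}\}$.
\end{thm}

The proof is in Appendix \ref{app:val}. Unlike the worst-case bounds over $\cM^{\rm all}$, this result depends on the sign of $\beta$. A risk-averse agent with bounded values has $\tilde O(\sqrt K)$ regret with a factor polynomial in $H$. For a risk-seeking agent with $\beta B>\log2$, a regret bound can have the rate $\sqrt K$ or a polynomial dependence on $H$, but not both.

\newpage
\appendix
\appendixpage

\section{Preliminaries}

Let $\mathcal X$ be the box of sequences $(r_h,x_h)_{h\le H}$ with $r_h\in[0,1]$ and $x_h\in[0,H-h]$. One should think of $r_h+x_h$ as the value at step $h$. Define
\begin{equation}\label{eq:Delta}
\Delta_h=r_{h+1}+x_{h+1}-x_h\qquad(h<H).
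\end{equation}
At the center of the box, every $\Delta_h$ is zero.

\begin{lem}\label{lem:norm}
For every $\theta\in\R^{H-1}$, we have $\max_{\mathcal X}\sum_{h<H}\theta_h\Delta_h=\vn\theta$.
\end{lem}
\begin{proof}
Since $x_H=\theta_0=0$, the sum equals $\sum_{h<H}[\theta_hr_{h+1}+(\theta_{h-1}-\theta_h)x_h]$. This linear function vanishes at the center. Its maximum is therefore the sum of the absolute coefficients times the half-widths of the box.
\end{proof}

\begin{lem}\label{lem:jensen}
Let $p\ge1$, $b\in\R$ and $f\in C^2[0,B]$. Suppose that $G(v)=e^{pbv}f(v)$ satisfies $G''\le bG'$. Then every random variable $X\in[0,B]$ satisfies
\[
\E\big[e^{pb(X-\rho_b(X))}f(X)\big]\le f(\rho_b(X)).
\]
\end{lem}
\begin{proof}
Let $\psi(v)=\int_0^ve^{by}\,dy$. The hypothesis says that $G'/\psi'$ is nonincreasing, so $G$ is a concave function of $\psi$. Since $\E\psi(X)=\psi(\rho_b(X))$, Jensen's inequality gives $\E G(X)\le G(\rho_b(X))$.
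\end{proof}

\section{Proof warmup for the upper bounds}

Let $\cM$ be one of the three classes. Fix $P,P'\in\cM$, a policy $\pi$ and $t\in[0,1]$, and set $P^t=(1-t)P+tP'$. Let $\E^t$ denote expectation over a trajectory of $\pi$ under $P^t$, and let $\E^t_h$ condition on $(s_1,\dots,s_h)$. We write $r_h$ and $\beta_h$ for the reward and risk parameter along this trajectory.

Define functions of the history by
\[
W_{H+1}=0,\qquad x_h=\rho_{\beta_h}(W_{h+1}),\qquad W_h=r_h+x_h,
\]
where $\rho_{\beta_h}$ is computed with $\E_h^t$. The two restricted classes need not contain $P^t$, so for them we modify this definition:
\begin{itemize}
\item for $\cM_B^{\rm ret}$, use the terminal condition $W_{H+1}=-(\sum_hr_h-B)_+$;
\item for $\cM_B^{\rm val}$, use $W_h=\min\{B,r_h+x_h\}$.
\end{itemize}
At $t=0$ and $t=1$ the modification is inactive on all histories of positive probability. Hence $W_1$ equals the value of $\pi$ under $P$ at $t=0$, and under $P'$ at $t=1$. In all cases $|W_{h+1}-x_h|\le H$. Set
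\[
z_h=e^{\beta_h(W_{h+1}-x_h)},\qquad Z_h=\prod_{j<h}z_j.
\]
Since $\E^t_hz_h=1$, the process $Z$ is a martingale with $Z_1=1$.

For $\eta\in[0,1/2]$, put $p=1/(1-\eta)$. We say that $\cM$ satisfies $\mathrm{RH}(\eta,\Gamma)$ if $\|Z_{H+1}\|_p\le\Gamma$ under $\E^t$, for all $P$, $P'$, $\pi$ and $t$. In that case $1\le\|Z_h\|_p\le\Gamma$ for every $h$.

\begin{lem}\label{lem:sim}
Suppose that $\mathrm{RH}(\eta,\Gamma)$ holds with $\eta>0$. Let $D_h=\hel(P_h(\cdot\mid s_h,a_h),P'_h(\cdot\mid s_h,a_h))$ and $D=\E^0\sum_hD_h$. Then the values of $\pi$ under $P$ and $P'$ differ by at most
\[
4\eta^{-1}H^2\,\Gamma\,(22HD)^\eta.
\]
\end{lem}
\begin{proof}
Each $W_h$ is Lipschitz in $t$. We use dots for derivatives in $t$, which exist for almost every $t\in(0,1)$. Let $\nu,\nu',\nu^t$ be the three next-state laws at $(s_h,a_h)$, and let $\xi_h=((\nu'-\nu)/\nu^t)(s_{h+1})$. Since $\E^t_h\xi_h=0$, differentiation gives
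\[
\dot x_h=\E^t_h[z_h\dot W_{h+1}]+\E^t_h\Big[\xi_h\frac{z_h-1}{\beta_h}\Big].
\]
The fraction is read as $W_{h+1}-x_h$ when $\beta_h=0$. Its absolute value is at most $H(1+z_h)$ by the mean value theorem. Moreover $|\dot W_h|\le|\dot x_h|$ and $\dot W_{H+1}=0$. We unroll the recursion and apply H\"older's inequality with $q=1/\eta\ge2$:
\begin{equation}\label{eq:deriv}
|\dot W_1|\le H\sum_{h=1}^H\E^t\big[(Z_h+Z_{h+1})|\xi_h|\big]\le2H\Gamma\sum_{h=1}^H\|\xi_h\|_q.
\end{equation}

Let $m=\min\{t,1-t\}$. Using $\nu^t\ge m(\nu+\nu')$ and $q\ge2$, we get
\[
\E^t_h|\xi_h|^q=\sum_s\frac{|\nu'-\nu|^q}{(\nu^t)^{q-1}}\le m^{1-q}\sum_s\frac{(\nu'-\nu)^2}{\nu+\nu'}\le2m^{1-q}D_h,
\]
where the sums run over the support of $\nu+\nu'$.

Next we pass from $\E^t$ to $\E^0$. Since $\sqrt{\nu^t}\le\sqrt\nu+|\sqrt{\nu'}-\sqrt\nu|$ pointwise, we have
\[
\nu^t\le(1+1/H)\nu+(H+1)(\sqrt{\nu'}-\sqrt\nu)^2.
\]
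For $j\le h$, let $g_j=\E_j^tD_h\in[0,2]$, viewed as a function of $s_j$. The last inequality, applied at step $j<h$, yields
\[
g_j\le(1+1/H)\E_j^0g_{j+1}+2(H+1)D_j.
\]
Unrolling gives $\E^tD_h\le2e(H+1)D\le11HD$. Therefore $\|\xi_h\|_q\le m^{\eta-1}(22HD)^\eta$. Insert this in \eqref{eq:deriv} and integrate, using $\int_0^1m^{\eta-1}dt\le2/\eta$.
\end{proof}

\begin{lem}\label{lem:reg}
If $\cM$ satisfies $\mathrm{RH}(\eta,\Gamma)$, then on every $P\in\cM$ Algorithm \ref{alg} has
\[
\E[\reg(K)]\lesssim H^3S\sqrt A\,\iota^2\cdot\Gamma K^{1-\eta}.
\]
\end{lem}
\begin{proof}
If $\eta<1/\iota$, then $K^\eta\le e$ and the trivial bound $HK$ suffices. Assume $\eta\ge1/\iota$.

The empirical law $\hat\nu$ of $n$ independent samples from $\nu$ satisfies $\Pr(\mathrm{KL}(\hat\nu\|\nu)>y)\le(n+1)^Se^{-ny}$ \cite[Theorem 11.2.1]{CT}. Also $\hel\le\mathrm{KL}$. A union bound over $(h,s,a)$ and $n\le K$ shows that $P\in\mathcal C_k$ for all $k$, except with probability at most $SAT(2T)^Se^{-S\iota}\le1/T$. The exceptional event contributes at most $1$ to the expected regret.

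Outside that event, the value of $\pi^k$ under $P^k$ is at least $V_1^*(s_1)$. Apply Lemma \ref{lem:sim} with $P'=P^k$ and $\pi=\pi^k$. By the triangle inequality for $\sqrt\hel$, the quantity $D$ in that lemma is at most
\[
\bar D_k=\E\Big[\sum_{h=1}^H\frac{4S\iota}{\max\{1,N_h^k(s_h^k,a_h^k)\}}\ \Big|\ \text{episodes before }k\Big].
\]
Summing the harmonic series for each $(h,s,a)$ gives
\[
\E\sum_k\bar D_k\le4S\iota\cdot HSA(2+\log K)\le8HS^2A\iota^2.
\]
By concavity of $y\mapsto y^\eta$,
\[
\E[\reg(K)]\le1+4\eta^{-1}H^2\,\Gamma K^{1-\eta}(176H^2S^2A\iota^2)^\eta.
\]
The claim follows from $1/\iota\le\eta\le1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By Lemma \ref{lem:reg}, it suffices to show that $\cM^{\rm all}$ satisfies $\mathrm{RH}(\eta,e^{\Lambda(\eta)})$ for every $\eta\in[0,1/2]$. Let $\lambda$ attain $\Lambda(\eta)$. Along every trajectory, $(r_h,x_h)_h$ lies in $\mathcal X$. Moreover $z_h=e^{\beta_h\Delta_h}$ for $h<H$, and $z_H=1$. Lemma \ref{lem:norm} gives
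\[
Z_{H+1}=\exp\Big(\sum_{h<H}\lambda_h\beta_h\Delta_h\Big)\prod_{h<H}z_h^{1-\lambda_h}\le e^{\Lambda(\eta)}\prod_{h<H}z_h^{1-\lambda_h}.
\]
The number $p(1-\lambda_h)$ lies in $[0,1]$ and is determined by the history up to $s_h$. Jensen's inequality gives $\E_h^tz_h^{p(1-\lambda_h)}\le1$. Conditioning successively, we obtain $\E^tZ_{H+1}^p\le e^{p\Lambda(\eta)}$. \qed

\section{Proof warmup for the lower bounds}

All our hard instances come from one construction. Fix a schedule. A \emph{chain} is specified by rewards $r_h,\bar r_h\in[0,1]$ and real numbers $x_h$, for $h\le H$, with $x_H=0$. Define $\Delta_h$ by \eqref{eq:Delta}. When $\Delta_h\ne0$, set
\[
d_h=\begin{cases}x_h,&\Delta_h>0,\\ \sum_{j>h}\bar r_j-x_h,&\Delta_h<0,\end{cases}
\qquad
c_h=\frac{1-e^{-|\beta_h|d_h}}{1-e^{-|\beta_h|(d_h+|\Delta_h|)}},
\]
and require $d_h>0$. For $\beta_h=0$ we read $c_h$ as $d_h/(d_h+|\Delta_h|)$. When $\Delta_h=0$, set $c_h=1$. Concavity of $y\mapsto1-e^{-y}$ shows that, when $\Delta_h\ne0$,
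\begin{equation}\label{eq:c}
\max\Big\{\frac{d_h}{d_h+|\Delta_h|},\ 1-e^{-|\beta_h|d_h}\Big\}\le c_h<1.
\end{equation}

The chain has three states. The \emph{bottom} state is absorbing and pays $0$. The \emph{top} state is absorbing and pays $\bar r_h$. The \emph{live} state is the initial state and pays $r_h$. At step $h<H$, the process stays live with probability
\[
\omega_h=c_he^{-(\beta_h\Delta_h)_+}.
\]
Otherwise it moves to the bottom if $\Delta_h>0$, and to the top if $\Delta_h<0$.

Suppose $\Delta_h\ne0$, and let $X$ equal $\Delta_h$ with probability $\omega_h$ and $-\mathrm{sgn}(\Delta_h)d_h$ otherwise. Direct substitution gives $\rho_{\beta_h}(X)=0$. By backward induction, the live state has value $r_h+x_h$ at step $h$.

Put $U_\pm=\sum_{h<H}(\beta_h\Delta_h)_\pm$ and $C=\prod_{h<H}c_h$. The probability and the influence of the final live state are, respectively,
\begin{equation}\label{eq:pw}
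\pp=\prod_{h<H}\omega_h=Ce^{-U_+},\qquad
\ww=\prod_{h<H}\omega_he^{\beta_h\Delta_h}=Ce^{-U_-}.
\end{equation}

\begin{lem}\label{lem:chain}
Fix a chain, $S\ge4$, $A\ge2$, $K\ge1$ and $0<\tau\le\min\{r_H,\,1-r_H,\,1/(4+2\bb H)\}$. There are two MDPs with the same rewards such that every algorithm has
\[
\E[\reg(K)]\gtrsim\tau\,\ww\min\big\{K,\sqrt{K/\pp}\big\}
\]
on one of them. In both, the largest return and the largest optimal value exceed those of the chain by at most $\tau$.
\end{lem}
\begin{proof}
Split the live state at step $H$ into two states with rewards $r_H+\tau$ and $r_H-\tau$. Any state not in use at a given step pays $0$ and leads to the bottom. Let $b=\beta_{H-1}$ and
\[
\gamma=\frac1{1+e^{b\tau}},\qquad\zeta=\frac1{10}\min\{1,(K\pp)^{-1/2}\}.
\]
Since $|b|\tau\le1/4$, we have $\gamma\in[0.43,0.57]$. Actions matter only at the live state of step $H-1$. In MDP $i\in\{1,2\}$, conditionally on staying live, the higher state has probability $\gamma+\zeta$ under action $i$ and $\gamma$ under every other action. The last claim of the lemma follows by monotonicity.

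\emph{The value gap.} In the backup at step $H-1$, the two new states act as one state whose value is $\rho_b$ of the conditional reward. Write this value as $r_H+y$, so that $|y|\le\tau$. At probability $\gamma$ we have $y=0$. The derivative of $y$ in that probability is $2e^{-by}\sinh(b\tau)/b\ge\tau$, read as $2\tau$ if $b=0$. Thus action $i$ gives $y\in[\zeta\tau,\tau]$.

Raising the final live value by $y\in[0,\tau]$ raises every live value by an amount in $[0,y]$. Each $\Delta_h$ therefore changes by at most $\tau$. By the chain rule, the derivative of the initial value in $y$ is
\[
\prod_{h<H}\omega_he^{\beta_h\Delta_h(y)}\ge\ww e^{-\bb H\tau}\ge\ww/2.
\]
In MDP $i$, a policy that does not choose action $i$ thus loses at least $\zeta\tau\ww/2$.

\emph{Indistinguishability.} An episode reaches the split with probability $\pp$ under every policy. The relative entropy between Bernoulli laws with means $\gamma$ and $\gamma+\zeta$ is at most $5\zeta^2$ in either direction. The laws of the whole interaction in the two MDPs therefore have relative entropy at most $5K\pp\zeta^2\le1/20$. By Pinsker's inequality, their total variation distance is below $1/2$. In each episode, the two probabilities of selecting a wrong policy sum to at least $1/2$. One of the MDPs consequently has expected regret at least $K\zeta\tau\ww/8$.
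\end{proof}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:alt}}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:lower}}

We turn a dual solution of \eqref{eq:Phi} into a chain.

\emph{Step 1: duality.} Let $L=\log K$. By Lemma \ref{lem:norm},
\[
\log\Phi(K)=\min_{\eta,\lambda}\max_{\mathcal X}\Big\{(1-\eta)L+\sum_{h<H}\lambda_h\beta_h\Delta_h\Big\},
\]
where $0\le\eta\le1/2$ and $\eta\le\lambda_h\le1$. Both domains are polytopes, and the objective is affine on each. The minimax theorem lets us exchange the two operations. Minimizing first over $\lambda$ gives $(1-\eta)L+\eta U_+-U_-$. Minimizing then over $\eta$ gives
\[
\log\Phi(K)=\max_{\mathcal X}J,\qquad J=\min\Big\{L,\frac{L+U_+}2\Big\}-U_-.
\]
Take a maximizer. The center of the box has $J=L/2$, so the maximizer satisfies $U_-\le U_+/2$. Lemma \ref{lem:norm} also gives $U_+-U_-\le\vn\beta$. Hence $U_+\le2\vn\beta$ and $U_-\le\vn\beta$.

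\emph{Step 2: one move per piece.} In the definition of $J$, replace each $\beta_h$ by the first parameter of its piece. This multiplies $\beta_h$ by a number in $[1-\epsilon,1+\epsilon]$. Thus $J$ decreases by at most $\epsilon(U_+/2+U_-)\le2\epsilon\vn\beta$.

Let $R_h=r_1+\dots+r_h$ and $Y_h=R_h+x_h$, so that $\Delta_h=Y_{h+1}-Y_h$. The constraint on $x_h$ says that $Y_h\in[R_h,R_h+H-h]$. These intervals are nested and shrink with $h$. For a piece $\{i,\dots,j\}$, we may therefore replace $Y_{i+1},\dots,Y_j$ by $Y_{j+1}$ and remain in $\mathcal X$. This lowers $U_+$ and $U_-$ by the same nonnegative amount, so $J$ does not decrease.

Do this for every piece. Now $\Delta_h$ can be nonzero only at the first step of a piece, where the parameter was not changed. We have found a point of $\mathcal X$ with at most $n$ nonzero increments for which, under the original schedule,
\[
J\ge\log\Phi(K)-2\epsilon\vn\beta,\qquad U_+\le n\bb H.
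\]

\emph{Step 3: leaving the boundary.} Set $\tau=1/(4+2\bb H)$, and contract the point towards the center by the factor $1-2\tau$. This multiplies every $\Delta_h$ by $1-2\tau$, and so lowers $J$ by at most $\tau U_+\le n/2$.

Use the new point as a chain with $\bar r_h=1$. We have $r_H\in[\tau,1-\tau]$. Whenever $\Delta_h\ne0$, we also have $d_h\ge\tau(H-h)$ and $d_h+|\Delta_h|\le H-h$. By \eqref{eq:c}, $\tau^n\le C\le1$. Lemma \ref{lem:chain} and \eqref{eq:pw} now give
\[
\E[\reg(K)]\gtrsim\tau Ce^J\ge\tau^{n+1}e^{-n/2}e^{-2\epsilon\vn\beta}\Phi(K)\ge(\tau/2)^{n+1}e^{-2\epsilon\vn\beta}\Phi(K).
\]
This is the claimed bound. \qed

\subsection{Proof of Corollary \ref{cor:alt}}

Let $d=(\log H)/\beta$ and $e_h=((H-h)/2-d)_+$. Take the chain
\[
r_h=\tfrac12,\qquad\bar r_h=1,\qquad x_h=\tfrac12(H-h)-\mathrm{sgn}(\beta_h)e_h.
\]
Then $\beta_h\Delta_h=\beta(e_h+e_{h+1})$. Hence $U_-=0$ and $U_+=\beta H^2/2-O(H\log H)$. If $\Delta_h\ne0$, then $e_h>0$ and $d_h=d$, so $c_h\ge1-1/H$ by \eqref{eq:c}. It follows that $\ww\ge1/e$ and $\pp\le e^{-U_+}$. For $K\le e^{U_+}$, Lemma \ref{lem:chain} with $\tau=1/(4+2\beta H)$ gives the claim. \qed

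\section{Proof of Theorem \ref{thm:ret}}\label{app:ret}

Let $\eta^*=\mu/(\mu+b_2-b_1)$. We must show that the exponent is $\max\{1/2,1-\eta^*\}$. For the range $[-\beta,\beta]$, convexity of $\sigma(\beta,\cdot)$ shows that $v=B/2$ attains $\mu$, which gives $\eta^*=e^{-\beta B/2}$.

\subsection{Upper bound}

Fix $0<\eta\le1/2$ with $\eta<\eta^*$, and put $q=1/\eta$ and $p=1/(1-\eta)$. We show that $\mathrm{RH}(\eta,\Gamma)$ holds with $\Gamma$ depending only on $\eta,b_1,b_2,B$. Lemma \ref{lem:reg} then bounds the exponent by $1-\eta$, as required.

Let $F(u)=\max_{b\in[b_1,b_2]}(u+b)(u+qb)$. We claim that there is $u\in C^1[0,B]$ with
\begin{equation}\label{eq:riccati}
(q-1)u'\le-F(u).
\end{equation}
If $F$ is nonpositive somewhere, a constant function works. This includes the case $b_1=b_2$.

Suppose instead that $F>0$ everywhere. By convexity in $b$, the maximum defining $F$ is attained at an endpoint. It is attained at $b_2$ for $u\ge u_0$ and at $b_1$ for $u\le u_0$, where $u_0=-q(b_1+b_2)/(q+1)$. A maximal solution of $(q-1)u'=-F(u)$ decreases from $+\infty$ to $-\infty$ on an open interval of length $v+w$, where
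\[
v=\int_{u_0}^\infty\frac{(q-1)\,du}{(u+b_2)(u+qb_2)},\qquad
w=\int_{-\infty}^{u_0}\frac{(q-1)\,du}{(u+b_1)(u+qb_1)}.
\]
Evaluating these integrals gives
\[
\sigma(b_2,v)=\frac{u_0+b_2}{q-1},\qquad\sigma(-b_1,w)=-\frac{u_0+b_1}{q-1}.
\]
If $v+w\le B$, monotonicity of $\sigma$ would give
\[
\mu\le\sigma(b_2,v)+\sigma(-b_1,w)=\frac{b_2-b_1}{q-1},
\]
that is, $\eta\ge\eta^*$. Hence $v+w>B$, and a translate of the solution is defined on $[0,B]$. This proves the claim.

Set $f(y)=\exp((p-1)\int_0^yu)$ and $G(y)=e^{pby}f(y)$. Using $(p-1)(q-1)=1$ and \eqref{eq:riccati}, we find
\[
\frac{G''-bG'}G=(p-1)^2\big[(q-1)u'+(u+b)(u+qb)\big]\le0\qquad\text{for all }b\in[b_1,b_2].
\]
Consider $Y_h=\sum_{j<h}r_j+W_h$. By the definition of $W$ for this class, $Y_{H+1}=\min\{B,\sum_jr_j\}$ and $Y_h=\rho_{\beta_h}(Y_{h+1})$. Thus $Y_h\in[0,B]$ and $z_h=e^{\beta_h(Y_{h+1}-Y_h)}$. Lemma \ref{lem:jensen} shows that $Z_h^pf(Y_h)$ is a supermartingale. Consequently
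\[
\E^tZ_{H+1}^p\le\max_{[0,B]}f\Big/\min_{[0,B]}f,
\]
which does not depend on $S$, $A$ or $H$.

\subsection{Lower bound}

Let $v$ attain $\mu$, and fix $0<\delta<B-v$. Put $M=\lceil B\rceil$ and $H=2m+M$, where $m\ge1$. In the first $2m$ steps, let all rewards be zero and set
\[
(\beta_h,x_h)=\begin{cases}(b_2,\ v),&h\text{ odd},\\(b_1,\ v+\delta),&h\text{ even}.\end{cases}
\]
For $h>2m$, set $\beta_h=b_1$, $r_h=v/M$, $\bar r_h=B/M$ and $x_h=(H-h)v/M$. Then $\Delta_h$ alternates between $\delta$ and $-\delta$ for $h\le2m$, and vanishes afterwards. Take the largest $\tau\le B-v$ allowed in Lemma \ref{lem:chain}. The resulting MDPs lie in $\cM_B^{\rm ret}$, and $1/\tau=O(H)$.

For $m=1$, Lemma \ref{lem:chain} gives regret $\Omega(\sqrt K)$. The exponent is therefore at least $1/2$.

For general $m$, observe that $\frac{d}{dy}\log(1-e^{-|b|y})=\sigma(|b|,y)$ and $\sigma(|b|,y)+b_-=\sigma(b,y)$. For $b=0$, the first identity is replaced by $\frac{d}{dy}\log y=\sigma(0,y)$. Together with \eqref{eq:pw}, these identities give
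\[
-\log\ww=m\big(\delta\mu+O(\delta^2)\big),\qquad\log(\ww/\pp)=m\delta(b_2-b_1).
\]
Thus $\ww=\pp^{\eta_\delta}$, where $\eta_\delta\in(0,1]$ does not depend on $m$ and tends to $\eta^*$ as $\delta\to0$.

Take $K=\lceil1/\pp\rceil$. Lemma \ref{lem:chain} gives $\E[\reg(K)]\gtrsim\tau K^{1-\eta_\delta}$ with $S=4$ and $A=2$. For fixed $\delta$ and $m\to\infty$, both $H$ and $1/\tau$ are $O(\log K)$. No bound $\mathrm{poly}(S,A,H)K^\alpha$ with $\alpha<1-\eta_\delta$ can therefore hold. Letting $\delta\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:val}}\label{app:val}

\subsection{Upper bound}

Fix $0<\eta\le1/2$ with $\eta<e^{-\beta B}$, and put $p=1/(1-\eta)$. Define
\[
f(v)=\begin{cases}e^{-p\beta v}\,(e^{\beta v}-\eta e^{\beta B}),&\beta>0,\\ e^{-p\beta v},&\beta\le0.\end{cases}
\]
In both cases $f$ is positive on $[0,B]$, and $G(v)=e^{p\beta v}f(v)$ satisfies $G''=\beta G'$. The function $f$ is also nondecreasing. This is clear for $\beta\le0$. For $\beta>0$, the identity $p\eta=p-1$ gives
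\[
f'(v)=\beta(p-1)e^{-p\beta v}(e^{\beta B}-e^{\beta v})\ge0.
\]
By the definition of $W$ for this class, $0\le x_h\le W_h\le B$. Lemma \ref{lem:jensen} gives
\[
\E_h^t[z_h^pf(W_{h+1})]\le f(x_h)\le f(W_h).
\]
Hence $\E^tZ_{H+1}^p\le f(B)/f(0)$. By Lemma \ref{lem:reg}, the exponent is at most $1-\eta$ for every such $\eta$.

\subsection{Lower bound}

Fix $v>0$ and $\delta\in(0,1]$ with $v+\delta<B$. Put $M=\lceil B\rceil$, $H=m+M$ and $\bar r_h=0$. For $h\le m$, set $r_h=\delta$ and $x_h=v$. For $h>m$, set $r_h=(v+\delta)/M$ and $x_h=(H-h)r_h$. Then $\Delta_h=\delta$ for $h\le m$, and $\Delta_h=0$ afterwards. Every value in this chain is at most $v+\delta$. Take the largest $\tau\le B-v-\delta$ allowed in Lemma \ref{lem:chain}, so that the resulting MDPs lie in $\cM_B^{\rm val}$.

The case $m=1$ shows that the exponent is at least $1/2$ for every $\beta$. For $\beta>0$, the computation in Appendix \ref{app:ret} gives
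\[
-\log\ww=m\big(\delta\sigma(\beta,v)+O(\delta^2)\big),\qquad\log(\ww/\pp)=m\delta\beta.
\]
Thus $\ww=\pp^{\eta_\delta}$, where $\eta_\delta$ does not depend on $m$ and
\[
\eta_\delta\longrightarrow\frac{\sigma(\beta,v)}{\sigma(\beta,v)+\beta}=e^{-\beta v}\qquad(\delta\to0).
\]
With $K=\lceil1/\pp\rceil$, Lemma \ref{lem:chain} gives $\E[\reg(K)]\gtrsim\tau K^{1-\eta_\delta}$. As $m\to\infty$, both $H$ and $1/\tau$ are again $O(\log K)$, so the exponent is at least $1-\eta_\delta$. Letting $\delta\to0$ and then $v\to B$ gives the lower bound $1-e^{-\beta B}$. \qed

\end{document}
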